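\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Cost}{\mathsf{Q}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\poly}{\operatorname{poly}}

\title{Refereed Learning with Many Provers and Few Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the refereed learning protocols of Canetti, Linder and Wagaman, a verifier selects the better of two black-box models, up to a factor $1+\eps$ in loss, with one query to the ground truth. It relies on two provers, one of them honest, who each evaluate the ground truth about $1/\eps^2$ times. We determine how far these two requirements can be relaxed.

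Suppose that provers are drawn from a population in which a $\gamma$ fraction is honest, and that an honest prover can evaluate the ground truth only $m$ times. We find the optimal number of verifier queries to the ground truth, up to universal constants, as a function of $\gamma$, $m$ and $\eps$, for every metric loss. For fixed $\gamma$ and $m$ it is $O(1)$ if $\gamma>1/(m+1)$, it is $\Theta(1/\eps)$ if $2^{-m}<\gamma\le 1/(m+1)$, and it is $\Theta(1/\eps^2)$ otherwise. In particular, the one-query guarantee survives with just two evaluations per prover, precisely when more than a third of the provers are honest.

The same formula settles the case of $n$ provers of whom only one is honest. There, it takes $2^{\Theta(1/\eps^2)}$ liars to cancel the benefit of the honest prover. The matching upper bound rests on a new way of adding abstentions to the one-inclusion graph predictor.
\end{abstract}

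\section{Introduction}

Comparing two predictive models requires some access to the quantity that they predict. When each access is a laboratory experiment, the number of experiments is the main cost of the comparison. An evaluator working alone needs $\Theta(1/\eps^2)$ of them to select a model whose loss is within a factor $1+\eps$ of the better one.

Canetti, Linder and Wagaman \cite{CLW} show that almost all of this work can be outsourced. Their \emph{refereed learning} protocol samples points where the models disagree and asks two provers for the labels. At the first disputed label, the verifier performs one experiment, and from then on it believes the prover who was right.

This argument needs the honest prover to be one of only two, and it needs that prover to perform every experiment in the sample. Suppose instead that the work is divided among many small laboratories, most of which may lie. Then exposing one liar says nothing about the labels reported by the others, and a majority vote is unreliable. It is not clear that the verifier can still avoid a number of experiments that grows with the precision.

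\subsection{This work}

We determine the verifier's cost as a function of both the fraction of honest provers and the number of experiments that each can afford. Throughout, an \emph{experiment} is a query to the ground truth, and logarithms are in base $2$.

\subsubsection{Defining refereed learning from a crowd}

A \emph{$(\gamma,m)$-crowd} is a supply of provers, each honest independently with probability $\gamma$. An honest prover performs at most $m$ experiments. The remaining provers collude and know everything about the instance. As in \cite{CLW}, provers may evaluate the two models freely. Let $\Cost(\gamma,m,\eps)$ be the least number of experiments with which a verifier, helped by such a crowd, can select a $(1+\eps)$-optimal model with probability $2/3$. Section~\ref{sec:framework} has the formal definition.

\subsubsection{Our results}

\begin{theorem}[Main theorem]\label{thm:main}
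Let $\gamma,\eps\in(0,\frac12]$ and let $m\ge1$ be an integer. Put $n=\lfloor1/\gamma\rfloor$ and $s=\min\{m,\lfloor1/\eps^2\rfloor\}$. For every metric loss on at least two labels,
\[
\Cost(\gamma,m,\eps)=
\begin{cases}
\Theta\bigl(\min\{n,\,1/\eps\}\bigr) & \text{if } n\le s,\\[6pt]
\Theta\left(\dfrac1\eps\sqrt{\dfrac{\log n}{\log(2+s/\log n)}}\,\right) & \text{if } s<n<2^s,\\[14pt]
\Theta(1/\eps^2) & \text{if } n\ge 2^s.
\end{cases}
\]
All implied constants are universal.
\end{theorem}

For fixed $\gamma$ and $m$, and $\eps\to0$, there are three rates, separated by the exact thresholds $\gamma=1/(m+1)$ and $\gamma=2^{-m}$. All three occur already for $m=2$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
honest fraction $\gamma$ & $(\frac12,1]$ & $(\frac13,\frac12]$ & $(\frac14,\frac13]$ & $(0,\frac14]$\\ \hline
verifier experiments & $0$ & $1$ & $\Theta(1/\eps)$ & $\Theta(1/\eps^2)$
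\end{tabular}
\end{center}

\paragraph{Protocols.}
When $m\ge n$, the verifier needs at most $n-1$ experiments, whatever the precision and confidence (Theorem~\ref{thm:constant}). At the honest fraction $\gamma=\frac12$ of \cite{CLW}, this lowers each prover's load from $\Theta(1/\eps^2)$ experiments to two, while the verifier still performs one. That protocol uses $O(\eps^{-2}\log(1/\eps))$ provers, which is optimal up to the logarithm. Theorem~\ref{thm:general} gives the other upper bounds.

\paragraph{Lower bounds.}
The lower bounds (Theorem~\ref{thm:lower}) allow any number of provers and rounds and unlimited communication. They hold for two known constant models under the uniform distribution.

\paragraph{One honest prover among many.}
The formula with $m=\infty$ also holds for a fixed panel of $n$ provers, at least one of them honest (Proposition~\ref{prop:panel}). The verifier's cost grows linearly until $n\approx1/\eps$. It then stays at $\Theta(1/\eps)$ for every polynomial number of provers. It reaches the cost of working alone only at $n=2^{\Theta(1/\eps^2)}$.

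\paragraph{Scope.}
Experiments are noiseless, as in the query delegation protocol of \cite{CLW}. We optimize the verifier's experiments and not the other resources. In particular, when $m<n$ the protocol of Theorem~\ref{thm:general} may use $\eps^{-O(m)}$ committees of provers. As in \cite{CLW}, some provers evaluate the models on the whole domain.

\subsubsection{Our techniques}

\paragraph{From provers to a class of candidates.}
We reduce the comparison to estimating the average of $N=O(1/\eps^2)$ bits, each revealed by one experiment. Asking a committee about $s$ of the bits yields at most $n$ plausible answers. The true string therefore lies in a known class with at most $n$ patterns on any $s$ coordinates. If $m\ge n$, the whole class can be cut down to $n$ strings, and $n-1$ experiments identify the true one.

\paragraph{Learning with abstentions.}
In general, the verifier first learns an approximation to the true string and then estimates the average of the residual. If $O(q)$ experiments give learning error $g/q$, then $q$ further experiments give estimation error $O(\sqrt g/q)$. The usual VC bound has $g=\log n$, which is too large. We obtain $g=O(1+\log n/\log(2+\min\{s,q\}/\log n))$.

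The improvement comes from a predictor that may abstain on an eighth of the coordinates, which we then learn recursively. We construct it by peeling a bipartite double cover of the one-inclusion graph, with a different degree threshold on each side. If the peeling got stuck, walks in the remaining graph would produce more than $n$ patterns on some $s$ coordinates.

\paragraph{Lower bounds.}
Consider ground truths that differ from a fixed function in at most $M$ of $B$ places. An honest prover can see only $\binom m{\le M}$ answer sequences. If this number is at most $n$, the liars can make all these sequences equally likely, even under adaptive questioning, so the crowd conveys no information. The verifier must then count about $M$ marked places to within $O(\sqrt M)$ by itself. This takes $\Omega(B)$ experiments, and we can take $B=\Theta(\sqrt M/\eps)$.

\subsection{Related work}

Competing provers were studied by Feige and Kilian \cite{FK}, and for delegation by Canetti, Riva and Rothblum \cite{CRR}, who also consider many servers. For $n$ provers with unlimited budgets, eliminating one liar per dispute extends \cite{CLW} with $n-1$ experiments. Hofmeister et al.\ \cite{HMYB} eliminate a group of liars per check in distributed gradient computation. Spot checks in the style of Goldwasser et al.\ \cite{GRSY}, with a union bound over provers, give $O(\log n/\eps)$ experiments. Recent bounds on a judge's queries in debate \cite{BIMNPS,LXCB} concern two debaters.

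The closest work on provers with a budget is that of Meister and Valiant \cite{MV}, in the semi-verified model of \cite{CSV}. Their evaluators each report $m$ bits. They turn the reports into local constraints and show that, when $\gamma>2^{-m}$, all but an $\eps$ fraction of the bits can be recovered from roughly $1/\eps$ trusted values, for fixed $m$. The threshold $2^{-m}$ and the use of local constraints are theirs. The combinatorics behind our other threshold is also classical. Lemma~\ref{lem:delegate}(a) is a finite version of the argument for Beigel's nonspeedup theorem in recursion theory (see \cite{BGGO}), and it uses Bondy's observation on separating coordinates \cite{Bondy}. Our contributions are the resulting refereed protocol, the learning bound of Lemma~\ref{lem:learn}, the lower bounds against interactive provers, and the tight dependence on all three parameters.

We build on the one-inclusion predictor of Haussler, Littlestone and Warmuth \cite{HLW}. Directing queries to the region where a predictor abstains is an idea from active learning \cite{ZC}. Estimating a residual is the method of control variates, used for example in prediction-powered inference \cite{PPI}. Importance sampling for comparing two candidates without provers appears in \cite{SLS,HNSVW,Bal}. We likewise estimate the difference of the losses directly. This routine step is why we get $1+\eps$ for all metrics, where \cite{CLW} state $1+\eps$ for the zero-one loss and $3+\eps$ in general.

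\subsection{Organization}

Section~\ref{sec:framework} defines the model, and Section~\ref{sec:tools} develops the tools. Sections~\ref{sec:protocols} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:panel} applies them to a fixed panel.

\section{Framework for refereed learning from a crowd}\label{sec:framework}

Fix a metric space $(\cY,\ell)$ with at least two points. An instance consists of a distribution $\cD$ on $\zo^d$, models $h_0,h_1:\zo^d\to\cY$, and a ground truth $f:\zo^d\to\cY$. The losses are
\[
\cL_b=\Ex_{x\sim\cD}\bigl[\ell(h_b(x),f(x))\bigr],\qquad b\in\zo.
\]
Following \cite{CLW}, all probabilities and distances are \emph{$\lambda$-precise}: they are multiples of $2^{-\lambda}$ smaller than $2^\lambda$. A query to $f$ is an \emph{experiment}. A query to $h_0$, $h_1$ or the probability mass function of $\cD$ is a \emph{model query}.

\begin{definition}[Refereed learning from a crowd]\label{def:crowd}
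In a protocol for a \emph{$(\gamma,m)$-crowd}, the verifier may recruit provers and interact with them arbitrarily. Each recruit is honest with probability $\gamma$, independently of everything that came before. An honest prover runs the program that the protocol specifies. This program may make any number of model queries, and makes at most $m$ experiments in every execution. All other provers are controlled by an unbounded adversary who knows the instance and sees all messages.

The protocol is a \emph{$(1+\eps,\beta)$-refereed learning protocol} if the verifier always halts and, for every instance and adversary, its output $\rho\in\zo$ satisfies
\[
\Pr\bigl[\cL_\rho\le(1+\eps)\min\{\cL_0,\cL_1\}\bigr]\ge1-\beta.
\]
We write $\Cost(\gamma,m,\eps)$ for the least worst-case number of verifier experiments in a $(1+\eps,\frac13)$-refereed learning protocol.
\end{definition}

We use $\eps\in(0,\frac12]$, $n=\lfloor1/\gamma\rfloor$ and $s=\min\{m,\lfloor1/\eps^2\rfloor\}$ throughout. The upper bounds hold for all $d$ and $\lambda$. The lower bounds, and hence Theorem~\ref{thm:main}, assume a large enough domain: $\lambda\ge d\ge2\log(1/\eps)+1$.

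The verifier can sample uniformly from any finite range of integers, and running times count an evaluation of $\ell$ or the transmission of a label as one step. For a bit string $y$, we write $|y|$ for its weight, $\bar y$ for its average, and $y_T$ for its restriction to a set $T$. We write $\binom s{\le M}=\sum_{j\le M}\binom sj$.

\section{Tools for refereed learning from a crowd}\label{sec:tools}

A \emph{committee} is a set of $c\ge2$ fresh recruits. It is \emph{good} if more than $c/(n+1)$ of its members are honest. The margin $\kappa=\gamma-\frac1{n+1}$ is positive, and by Hoeffding's inequality
\begin{equation}\label{eq:committee}
\Pr[\text{a committee is not good}]\le\exp(-2\kappa^2c).
\end{equation}
An answer to a question is \emph{supported} if more than $c/(n+1)$ members give it. At most $n$ answers are supported, and in a good committee the correct answer is one of them.

\subsection{Comparison bits}

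We use one result of \cite{CLW}.

\begin{fact}[Certifiable sum \cite{CLW}]\label{fact:sum}
Suppose a verifier and two provers have query access to a $\lambda$-precise function $t$ on $\zo^d$. There is a protocol, with communication and verifier time $\lambda\poly(d)$ and two verifier queries, that outputs $\sum_xt(x)$ whenever at least one prover is honest.
\end{fact}

\begin{lemma}[Comparison bits]\label{lem:bits}
Given $N$ and a good committee of size $c$, the verifier can either establish that $\cL_0=\cL_1$ or specify $N$ tests with the following properties.
\begin{enumerate}
\item The outcome $y_i\in\zo$ of each test is determined by one experiment.
\item The outcomes are independent with a common mean $p$. If $\cL_1>(1+\eps)\cL_0$ then $p\ge\frac12+\frac\eps6$. If $\cL_0>(1+\eps)\cL_1$ then $p\le\frac12-\frac\eps6$.
\end{enumerate}
Specifying the tests takes no experiments. The verifier makes at most $n-1$ model queries, and its time and communication are $N\poly(c,d,\lambda)$.
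\end{lemma}

\begin{proof}
The verifier can compute sums with the committee's help. It runs Fact~\ref{fact:sum} with every pair of members, finds a member whose runs all return the same value, and adopts that value. Every honest member qualifies. Every member takes part in some run with an honest participant, so the adopted value is correct.

Let $\Delta(x)=\ell(h_0(x),h_1(x))$. The verifier computes $\mu=\sum_x\cD(x)\Delta(x)$, whose terms are $2\lambda$-precise. If $\mu=0$, the losses are equal. Otherwise it samples $x$ with probability $\cD(x)\Delta(x)/\mu$ by inverting the distribution function, as in \cite{CLW}. That is, it draws a uniform multiple of $2^{-2\lambda}$ in $(0,\mu]$ and locates it by binary search over prefix sums. It then draws a uniform multiple $\tau$ of $2^{-\lambda}$ in $(-\Delta(x),\Delta(x)]$. The test is $(x,h_0(x),h_1(x),\tau)$, and its outcome is $1$ if
\[
\ell(h_1(x),f(x))-\ell(h_0(x),f(x))\ge\tau.
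\]
By the triangle inequality, the left side is a number $v\in[-\Delta(x),\Delta(x)]$. Given $x$, the outcome is thus $1$ with probability $\frac12+\frac v{2\Delta(x)}$, and so
\[
p=\frac12+\frac{\cL_1-\cL_0}{2\mu}.
\]
The triangle inequality also gives $\mu\le\cL_0+\cL_1$. If $\cL_1>(1+\eps)\cL_0$, it follows that $p-\frac12\ge\frac{\eps}{2(2+\eps)}\ge\frac\eps6$. The other case is symmetric. The $N$ tests are generated independently.

Finally, the verifier puts each of its own model queries to the committee. If exactly one answer is supported, that answer is correct. Otherwise it makes the query, and it ignores the members who answered wrongly in all later votes. Each such query removes more than $c/(n+1)$ dishonest members. There are fewer than $nc/(n+1)$ dishonest members, so this happens at most $n-1$ times.
\end{proof}

By Hoeffding's inequality, the string $y\in\zo^N$ of outcomes satisfies
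\begin{equation}\label{eq:sample}
\Pr\bigl[|\bar y-p|\ge\eps/12\bigr]\le2\exp(-N\eps^2/72).
\end{equation}
Outside this event, any estimate within $\eps/12$ of $\bar y$ solves the problem: output $0$ if the estimate exceeds $\frac12$, and $1$ otherwise.

\subsection{Query delegation under a budget}

To \emph{poll} a set $T\subseteq[N]$ of at most $m$ tests, the verifier asks each member of a new committee for $y_T$ and lists the supported answers.

\begin{definition}[Thin class]
A set $C\subseteq\zo^N$ is \emph{$(s,n)$-thin} if $|\{z_T:z\in C\}|\le n$ for every $T\subseteq[N]$ with $|T|\le s$.
\end{definition}

\begin{lemma}[Query delegation]\label{lem:delegate}
Suppose that every committee is good. With no experiment of its own, the verifier can find a set $C\subseteq\zo^N$ containing $y$ in each of the following ways.
\begin{enumerate}
\item[(a)] If $m\ge n$, then $N$ polls of at most $n$ tests each give $|C|\le n$.
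\item[(b)] If $N\ge s$, then $\binom Ns$ polls give an $(s,n)$-thin set $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), poll every $T$ of size $s$, and let $C$ consist of the strings that are consistent with every list.

For (a), note that any $j\ge1$ distinct strings remain distinct on some set of at most $j-1$ coordinates \cite{Bondy}. To find this \emph{separating set}, repeatedly add a coordinate that splits a group of strings not yet distinguished. The verifier extends its candidates one bit at a time, using a separating set to link the new bit to the old ones.

\begin{protocol}[Delegation with $n$ experiments per prover]
Let $C_0$ contain only the empty string. For $i=1,\dots,N$:
\begin{enumerate}
\item Find a separating set $A$ for $C_{i-1}$ with $|A|\le|C_{i-1}|-1$.
\item Poll $T=A\cup\{i\}$.
\item Let $C_i$ be the set of one-bit extensions $z$ of strings in $C_{i-1}$ such that $z_T$ is on the list.
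\end{enumerate}
Output $C=C_N$.
\end{protocol}

Assume inductively that $|C_{i-1}|\le n$ and that $C_{i-1}$ contains the prefix of $y$. Then $|T|\le n\le m$, so the poll is within budget, and $C_i$ contains the next prefix of $y$. Distinct members of $C_i$ have distinct restrictions to $T$, and all these restrictions are on a list of size at most $n$. Hence $|C_i|\le n$.
\end{proof}

\subsection{Learning a thin class}

For $n\ge2$ and $x>0$, define the decreasing function
\[
g(x)=1+\frac{\log n}{\log(2+x/\log n)}.
\]
For integers $j\ge0$ and $z>0$ we have $\log(2+z)\le j+\log(2+z/2^j)\le(j+1)\log(2+z/2^j)$. Therefore
\begin{equation}\label{eq:g}
g(x/2^j)\le(j+1)\,g(x).
\end{equation}

\begin{lemma}[Learning a thin class]\label{lem:learn}
Let $2\le n<2^s$, let $C\subseteq\zo^N$ be $(s,n)$-thin, and let $q$ be a power of two. There is a randomized algorithm that, for every $y\in C$, reads at most $2q$ bits of $y$ and outputs $\hat y\in\zo^N$ with
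\[
\Ex\left[\frac{|\{i:\hat y_i\ne y_i\}|}N\right]\le\frac{31\,g(\min\{s,q\})}q.
\]
\end{lemma}

The main step is combinatorial. A \emph{leave-one-out rule} on $\zo^r$ receives a position $i$ and all bits of a string except bit $i$. It either predicts bit $i$ or abstains.

\begin{lemma}[Prediction with abstentions]\label{lem:abstain}
Let $2\le n<2^s$ and let $G\subseteq\zo^r$ be $(s,n)$-thin. There is a leave-one-out rule that, on every string in $G$, abstains at no more than $r/8$ positions and errs at no more than $17\,g(\min\{s,r\})$ positions.
\end{lemma}

We first derive Lemma~\ref{lem:learn} from Lemma~\ref{lem:abstain}.

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
For each sequence $(i_1,\dots,i_r)$ of indices, with repetitions allowed, the class $\{(z_{i_1},\dots,z_{i_r}):z\in C\}$ is $(s,n)$-thin. Fix a rule from Lemma~\ref{lem:abstain} for each sequence.

Let $R_0=[N]$. For $j=0,\dots,\log q$, while $R_j$ is nonempty, put $r_j=q/2^j$ and do the following.
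\begin{enumerate}
\item Draw $r_j-1$ independent uniform indices from $R_j$ and read their bits. Draw a uniform position $P\in[r_j]$.
\item For each $i\in R_j$, insert $i$ into the sampled sequence at position $P$, and apply the rule of the resulting sequence at that position. If the rule predicts, set $\hat y_i$ to the prediction. If it abstains, put $i$ in $R_{j+1}$.
\end{enumerate}
The algorithm reads at most $\sum_jr_j\le2q$ bits. When $r_j=1$ the rule does not abstain on $y$, so every $\hat y_i$ is eventually set.

Condition on $R_j$, and let $i$ be uniform in $R_j$. The sequence formed in the second step is uniform in $R_j^{r_j}$ and independent of $P$. So the rule abstains with probability at most $\frac18$ and errs with probability at most $17g(\min\{s,r_j\})/r_j$. It follows that $\Ex|R_j|\le8^{-j}N$. Since $\min\{s,r_j\}\ge\min\{s,q\}/2^j$, inequality \eqref{eq:g} bounds the expected fraction of errors by
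\[
\sum_{j\ge0}8^{-j}\cdot\frac{17(j+1)\,g(\min\{s,q\})}{q/2^j}
=\frac{16}9\cdot\frac{17\,g(\min\{s,q\})}q
\le\frac{31\,g(\min\{s,q\})}q.\qedhere
\]
\end{proof}

For the easy range of Lemma~\ref{lem:abstain} we use the classical one-inclusion bound.

\begin{fact}[\cite{HLW}]\label{fact:hlw}
If $G\subseteq\zo^r$ has VC dimension $D$, then some leave-one-out rule never abstains and errs at no more than $D$ positions on every string in $G$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:abstain}]
Let $x=\min\{s,r\}$ and $z=x/\log n$. Since $\lfloor\log n\rfloor+1\le s$, thinness implies that $G$ has VC dimension at most $\log n$. If $z\le2^{16}$, then $\log n\le17g(x)$, and Fact~\ref{fact:hlw} suffices.

Assume now that $z>2^{16}$, and set
\[
k=\left\lceil\frac{2\log n}{\log z}\right\rceil,\qquad t=\left\lfloor\frac x4\right\rfloor.
\]
Then $k\le4g(x)$ and $k\le\lceil(\log n)/8\rceil\le\log n$. In particular, $k\le r/32$ and $k\le t\le\min\{s,r/4\}$. Moreover $t/(32k)\ge z/256>\sqrt z$, so
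\begin{equation}\label{eq:many}
32^{-k}\binom tk\ge\left(\frac t{32k}\right)^k>z^{k/2}\ge n.
\end{equation}

Form a bipartite graph with a left copy and a right copy of $G$. Join left $u$ to right $v$ when $u$ and $v$ differ in exactly one position, called the \emph{direction} of the edge. The edges at any vertex have distinct directions. Repeatedly delete a left vertex of current degree at most $r/8$ or a right vertex of current degree at most $k$, and \emph{charge} its current edges to it.

\emph{Every vertex is deleted.}
Otherwise there remains a nonempty subgraph with all left degrees greater than $r/8$ and all right degrees greater than $k$. Fix a left vertex $a$ in it. Consider walks from $a$ in this subgraph that alternate $k$ forward and $k$ backward steps, as follows.
\begin{itemize}
\item A forward step goes from left to right, in any available direction that no earlier step has used.
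\item A backward step goes from right to left, in the smallest available direction that no earlier \emph{forward} step has used.
\end{itemize}
A forward step has at least $r/8-2k\ge r/16$ choices. A backward step is always possible, because right degrees exceed $k$. So there are at least $(r/16)^k$ sequences of forward directions, and they form at least $(r/16)^k/k!$ different $k$-element sets $I$.

For each such $I$, fix one walk and call its endpoint $a^I$. Each position in $I$ is flipped exactly once along the walk, and at most $k$ other positions are ever flipped. Hence there is a $k$-element set $J_I$, disjoint from $I$, such that $a^I$ differs from $a$ everywhere on $I$ and agrees with $a$ outside $I\cup J_I$.

Choose a uniform $t$-element set $T\subseteq[r]$. Say that $I$ is \emph{caught} if $I\subseteq T$ and $J_I\cap T=\emptyset$. Writing $(t)_k$ for the falling factorial and using $r-t-k\ge r/2$,
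\[
\Pr[I\text{ is caught}]=\frac{(t)_k\,(r-t)_k}{(r)_{2k}}\ge\frac{(t)_k}{(2r)^k}.
\]
The expected number of caught sets is therefore at least $32^{-k}\binom tk$, which exceeds $n$ by \eqref{eq:many}. If $I$ is caught, then $a^I_T$ differs from $a_T$ exactly on $I$. So different caught sets give different patterns on $T$. Some set of $t\le s$ positions thus has more than $n$ patterns, contradicting thinness.

\emph{The rule.}
Every edge is now charged to one endpoint. A left vertex has at most $r/8$ charges, and a right vertex has at most $k$. Suppose the rule is given a position $i$ and the other bits. If they have one completion in $G$, predict according to it; if they have none, predict $0$.

If they have two completions $u$ and $v$, the graph has two corresponding edges, from left $u$ to right $v$ and from left $v$ to right $u$. If both are charged to their left endpoints, abstain. Otherwise take one that is charged to its right endpoint, breaking ties in a fixed way, and predict according to its \emph{left} endpoint.

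Let $y\in G$ be the true string. An abstention at $i$ means that the edge in direction $i$ at left $y$ is charged to left $y$. An error at $i$ means that the edge in direction $i$ at right $y$ is charged to right $y$. So there are at most $r/8$ abstentions and at most $k\le4g(x)$ errors.
\end{proof}

\section{Refereed learning protocols}\label{sec:protocols}

If some committee is not good, a step below may be impossible or may exceed its stated cost. In that event the verifier stops and outputs $0$. The cost bounds therefore hold in every execution.

\subsection{A constant number of experiments}

\begin{theorem}[Cost independent of the precision]\label{thm:constant}
Let $\gamma>1/(m+1)$ and $\beta\in(0,1)$, and put $N=\lceil72\eps^{-2}\ln(4/\beta)\rceil$. There is a $(1+\eps,\beta)$-refereed learning protocol for a $(\gamma,m)$-crowd with the following costs.
\begin{itemize}
\item The verifier makes at most $n-1$ experiments and $n-1$ model queries.
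\item It recruits $O(\kappa^{-2}N\log(N/\beta))$ provers, and each honest one makes at most $n$ experiments.
\item Its time and communication are $\poly(d,\lambda,N,1/\kappa)$.
\end{itemize}
\end{theorem}

\begin{proof}
The hypothesis says that $n\le m$. Use committees of size $c=\lceil\ln(2(N+1)/\beta)/(2\kappa^2)\rceil$.

\begin{protocol}[Refereed learning with $n-1$ experiments]\leavevmode
\begin{enumerate}
\item Specify $N$ tests by Lemma~\ref{lem:bits}. If the losses are found to be equal, output $0$.
\item Obtain a set $C$ of at most $n$ candidates by Lemma~\ref{lem:delegate}(a).
\item Perform the tests in a separating set for $C$ of size at most $n-1$. Let $z$ be the candidate consistent with the outcomes.
\item Output $0$ if $\bar z>\frac12$, and $1$ otherwise.
\end{enumerate}
\end{protocol}

By \eqref{eq:committee}, all $N+1$ committees are good except with probability $\beta/2$. In that case $z=y$. The event in \eqref{eq:sample} also has probability at most $\beta/2$, and outside these two events the output is correct. The costs follow from the two lemmas and from $n\le1/\kappa$.
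\end{proof}

\subsection{Arbitrary budgets}

\begin{theorem}[General upper bound]\label{thm:general}
For all $\gamma$ and $m$, we have $\Cost(\gamma,m,\eps)=O(1/\eps^2)$. If $2\le n<2^s$, then
\[
\Cost(\gamma,m,\eps)=O\bigl(\sqrt{g(s)}/\eps\bigr).
\]
In both protocols the verifier makes at most $n-1$ model queries.
\end{theorem}

\begin{proof}
Let $N=\lceil216/\eps^2\rceil$, so that the event in \eqref{eq:sample} has probability below $\frac1{10}$. By \eqref{eq:committee}, we can choose the committee size so that all committees are good with probability at least $\frac9{10}$. For the first bound, the verifier performs all $N$ tests of Lemma~\ref{lem:bits} itself. For the second, let $q$ be the least power of two with $q\ge450\sqrt{g(s)}/\eps$.

\begin{protocol}[Refereed learning with an arbitrary budget]\leavevmode
\begin{enumerate}
\item Specify $N$ tests by Lemma~\ref{lem:bits}. If the losses are found to be equal, output $0$.
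\item Obtain an $(s,n)$-thin set $C$ by Lemma~\ref{lem:delegate}, using (a) if $m\ge n$ and (b) otherwise.
\item With fresh coins, compute $\hat y$ by Lemma~\ref{lem:learn}.
\item Draw independent uniform $i_1,\dots,i_q\in[N]$, perform these tests, and compute
\[
Z=\frac1N\sum_{i=1}^N\hat y_i+\frac1q\sum_{j=1}^q\bigl(y_{i_j}-\hat y_{i_j}\bigr).
\]
\item Output $0$ if $Z>\frac12$, and $1$ otherwise.
\end{enumerate}
\end{protocol}

The verifier makes at most $3q$ experiments. We first check that $g(\min\{s,q\})\le4g(s)$. Put $z=s/\log n$ and $w=\log(2+z)$. Since $s\le1/\eps^2$, we have $q\ge\sqrt{s\,g(s)}$, and hence $q/\log n\ge\sqrt{z/w}$. Also
\[
\bigl(2+\sqrt{z/w}\bigr)^4\ge16+\frac{24z}w+\frac{z^2}{w^2}\ge2+z,
\]
because either $w\le24$ or $z=2^w-2\ge w^2$. Thus $\log(2+q/\log n)\ge w/4$, which gives $g(q)\le4g(s)$, as needed.

Now condition on any outcome of the first two steps with $y\in C$. Given $\hat y$, the estimate $Z$ has mean $\bar y$, and its variance is at most $1/q$ times the fraction of errors in $\hat y$. Lemma~\ref{lem:learn} gives $\Ex[(Z-\bar y)^2]\le124\,g(s)/q^2$. Therefore
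\[
\Pr\bigl[|Z-\bar y|\ge\eps/12\bigr]\le\frac{124\cdot144}{450^2}<\frac1{10}.
\]
The three failure probabilities sum to less than $\frac13$.
\end{proof}

\section{Lower bounds for refereed learning from a crowd}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] $\Cost(\gamma,m,\eps)=\Omega(\min\{n,1/\eps\})$.
\item[(b)] If $M$ is an integer with $1\le M\le1/\eps^2$ and $\binom s{\le M}\le n$, then $\Cost(\gamma,m,\eps)=\Omega(\sqrt M/\eps)$.
\end{enumerate}
\end{theorem}

We first give instances that are hard without provers, and then show that the crowd does not help on them.

\subsection{Comparison without provers}

Fix distinct labels $v_0,v_1\in\cY$. Let $h_0\equiv v_0$ and $h_1\equiv v_1$, and let $\cD$ be uniform. For a power of two $B\le1/(2\eps^2)$, divide the domain into $4B$ equal cells. Let $\theta\in[0,B]$ be a multiple of $\frac12$.

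For $y\in\zo^B$, define $f_y$ as follows. Each index $i\in[B]$ owns two cells, on which $f_y=v_{y_i}$. Of the other $2B$ cells, a fixed set of $2\theta$ have label $v_0$ and the rest have label $v_1$. Then
\[
\Pr_{x\sim\cD}[f_y(x)=v_1]=\frac12+\frac{|y|-\theta}{2B}.
\]
Since $\frac{1+\eps}{1-\eps}>1+\eps$, the only acceptable output is $1$ when $|y|\ge\theta+\eps B$, and it is $0$ when $|y|\le\theta-\eps B$. An experiment can be simulated by reading at most one bit of $y$. Let $F(B,M,\theta)$ be the family of instances with $|y|\le M$.

\begin{lemma}\label{lem:alone}
Consider algorithms without provers that give an acceptable output with probability at least $\frac23$ on every instance in a family.
\begin{enumerate}
\item[(a)] If $B\le1/(2\eps)$, then $F(B,1,\frac12)$ requires at least $B/3$ experiments.
\item[(b)] For every integer $1\le M\le1/\eps^2$, there are $B$ and $\theta$ such that $F(B,M,\theta)$ requires $\Omega(\sqrt M/\eps)$ experiments.
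\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the algorithm reads at most $q$ bits.

(a) On the zero string, some bit $i$ is read with probability at most $q/B$. Setting this bit to $1$ changes the required output, but changes the probability of each output by at most $q/B$. So $q/B\ge\frac13$.

(b) For $M<160^2$ this follows from (a), with the largest permitted $B$. Otherwise let $B$ be the largest power of two that is at most $\sqrt M/(2\eps)$. Then $B>\sqrt M/(4\eps)\ge M/4$ and $\eps B\le\sqrt M/2$. Set
\[
p_0=\frac M{16B},\qquad p_1=p_0+\frac{10\sqrt M}B,\qquad\theta=\left\lfloor\frac M{16}+5\sqrt M\right\rfloor.
\]
We have $Bp_1\le M/8$, so $p_1\le\frac12$ and $\theta\le B$.

Draw the bits of $y$ independently with mean $p_b$. The variance of $|y|$ is at most $M/8$. By Chebyshev's inequality, $|y|$ is within $4\sqrt M$ of $Bp_b$ with probability at least $\frac{127}{128}$. In that case $|y|\le M$, and $|y|$ is at distance at least $\sqrt M-1\ge\eps B$ from $\theta$, on the side where the required output is $b$.

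The algorithm therefore outputs $b$ with probability at least $\frac23\cdot\frac{127}{128}>0.66$. So its transcripts under $b=0$ and $b=1$ have total variation distance greater than $0.3$. Each newly read bit contributes at most
\[
\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{3200}B
\]
to their Kullback--Leibler divergence, in nats. The chain rule and Pinsker's inequality give $0.3\le\sqrt{1600q/B}$. Hence $q=\Omega(B)=\Omega(\sqrt M/\eps)$.
\end{proof}

\subsection{Making the crowd uninformative}

\begin{lemma}[Simulating the crowd]\label{lem:simulate}
Let $n\ge2$, and suppose that $\binom B{\le M}\le n$ or $\binom m{\le M}\le n$. Given a $(1+\eps,\frac13)$-refereed learning protocol for a $(\gamma,m)$-crowd with $q$ verifier experiments, there is an algorithm without provers that solves $F(B,M,\theta)$ with $q$ experiments and success probability at least $\frac23$.
\end{lemma}

\begin{proof}
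Every dishonest prover will run the honest program with a fake ground truth. We choose the fakes so that, averaged over whether a recruit is honest, its oracle has a law that does not depend on $y$. The models and $\cD$ are fixed, so the verifier can then simulate all the provers by itself.

Suppose first that the family has $K=\binom B{\le M}\le n$ members. A dishonest prover uses the string $y'$ with probability
\[
\frac{1/K-\gamma\,\mathbf 1[y'=y]}{1-\gamma},\qquad |y'|\le M.
\]
These numbers sum to $1$, and they are nonnegative because $\gamma\le1/n\le1/K$. Overall, each recruit uses an independent uniform member of the family.

Now suppose that $\binom m{\le M}\le n$. We may regard the honest program as adaptively reading at most $m$ distinct bits of $y$. Call a string in $\zo^m$ of weight at most $M$ a \emph{script}. For a history $\sigma=((i_1,a_1),\dots,(i_j,a_j))$ of distinct indices and their answers, define:
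\begin{itemize}
\item $u(\sigma)$, the fraction of scripts that begin with $a_1\cdots a_j$;
\item $e(\sigma)$, which is $1$ if every answer agrees with $y$, and $0$ otherwise;
\item $\nu(\sigma)=\bigl(u(\sigma)-\gamma e(\sigma)\bigr)/(1-\gamma)$.
\end{itemize}
If $e(\sigma)=1$, the answers contain at most $M$ ones and so extend to a script. Then $u(\sigma)\ge1/n\ge\gamma$. Hence $\nu\ge0$ always. The empty history has $\nu=1$. For $j<m$ and every new index $i$,
\[
\nu(\sigma,(i,0))+\nu(\sigma,(i,1))=\nu(\sigma),
\]
because $u$ and $e$ both satisfy this identity. A dishonest prover can therefore answer its next read $i$ by $a$ with probability $\nu(\sigma,(i,a))/\nu(\sigma)$, independently of the other provers. This requires no knowledge of its future reads.

Fix the coins of the verifier and of all copies of the honest program. An execution is then determined by the provers' histories. Its probability, summed over which recruits are honest, is the product over recruits of
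\[
\gamma e(\sigma)+(1-\gamma)\nu(\sigma)=u(\sigma).
\]
This is also its probability when each recruit takes its answers, in order, from an independent uniform script. Such provers can be simulated without access to $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), let $B$ be the largest power of two that is at most $\min\{n-1,1/(2\eps)\}$. Then $\binom B{\le1}\le n$, so Lemmas~\ref{lem:simulate} and~\ref{lem:alone}(a) give $\Cost(\gamma,m,\eps)\ge B/3$.

For (b), take the family of Lemma~\ref{lem:alone}(b). Either $s=m$, or $s=\lfloor1/\eps^2\rfloor\ge B$. In both cases, $\binom s{\le M}\le n$ implies the hypothesis of Lemma~\ref{lem:simulate}.
\end{proof}

If all provers behave honestly, a protocol is simply an algorithm that queries $f$. So Lemma~\ref{lem:alone}(b), with $M=\lfloor1/\eps^2\rfloor$, also shows that the parties need $\Omega(1/\eps^2)$ experiments in total. For fixed $\gamma$, $m$ and $\beta\le\frac13$, the number of provers in Theorem~\ref{thm:constant} is thus optimal up to a factor $O(\log(1/\eps))$.

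\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Case $n\le s$.} Theorem~\ref{thm:constant} gives the upper bound $n-1$. Since $n<2^s$ and $g(s)\le g(n)=O(1)$, Theorem~\ref{thm:general} gives $O(1/\eps)$. Theorem~\ref{thm:lower}(a) matches the smaller of the two.

\emph{Case $s<n<2^s$.} Let $w=\log(2+s/\log n)$. Then $1\le w\le2\log n$, so $g(s)=\Theta((\log n)/w)$, and Theorem~\ref{thm:general} gives the upper bound.

For the lower bound, let $M_0=(\log n)/(8w)\le s$. If $M_0<1$, take $M=1$, for which $\binom s{\le M}=s+1\le n$. Otherwise take $M=\lfloor M_0\rfloor$. We have $\binom s{\le M}\le(es/M)^M$, and the right side increases with $M$ on $(0,s]$. Hence
\[
\log\binom s{\le M}\le M_0\log\left(8e\,w\cdot\frac s{\log n}\right)\le M_0(5+2w)\le\log n.
\]
In both cases $M_0/2\le M\le s\le1/\eps^2$, so Theorem~\ref{thm:lower}(b) gives $\Omega(\sqrt{M_0}/\eps)$, as required.

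\emph{Case $n\ge2^s$.} Here $\binom s{\le M}\le n$ for every $M$. Apply Theorem~\ref{thm:lower}(b) with $M=\lfloor1/\eps^2\rfloor$, and the first bound of Theorem~\ref{thm:general}.
\end{proof}

\section{Application to a fixed panel of provers}\label{sec:panel}

The direct extension of the model of \cite{CLW} has $n$ designated provers with unlimited budgets, and requires correctness whenever at least one is honest. The same bounds apply.

\begin{proposition}[One honest prover among $n$]\label{prop:panel}
For a panel of $n\ge2$ provers, the optimal number of verifier experiments for $(1+\eps,\frac13)$-refereed learning is given by the formula of Theorem~\ref{thm:main} with $s=\lfloor1/\eps^2\rfloor$. It is attained by a protocol in which each honest prover makes $O(1/\eps^2)$ experiments.
\end{proposition}

\begin{proof}
The panel has more than $n/(n+1)$ honest members, so it can serve as the good committee in Lemma~\ref{lem:bits}. The verifier asks each prover for the outcomes of all $N=\lceil216/\eps^2\rceil$ tests. The reports form a set $C\ni y$ of size at most $n$, which is $(s,n)$-thin. The remaining steps in the proofs of Theorems~\ref{thm:constant} and~\ref{thm:general} use no provers, and they give the same upper bounds.

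When $s=\lfloor1/\eps^2\rfloor$, each family in the proof of Theorem~\ref{thm:lower} has at most $n$ members. Assign a member to each prover so that every member is used. Let each prover run its honest program with its assigned ground truth. Whichever member is the real one, some prover is honest, so the verifier must succeed. These provers do not depend on the real ground truth, so the verifier can simulate them, and Lemma~\ref{lem:alone} applies. The case analysis in the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\end{document}
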